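# Model selection for (auto-)regression with dependent data and heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression or autoregression function by selecting among an arbitrary countable collection of finite dimensional linear spaces. Baraud, Comte and Viennet proved an oracle inequality for this problem when the errors are sub-Gaussian, on an event where the empirical and theoretical norms are equivalent. We remove both restrictions. The errors are martingale differences which may have only a finite variance. The event is replaced by a remainder term that does not depend on the models and is small for mixing designs and for a large class of non-ergodic autoregressions. The penalty keeps its Gaussian order, with no logarithmic factor. The loss is determined by the tails of the errors, and no larger loss is possible. For bounded functions we obtain the quadratic oracle inequality, and adaptation over inhomogeneous Besov bodies, under a second moment only.

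**Mathematics Subject Classification.** 62G08, 62G35, 62M10.

## 1. Introduction

Suppose that we observe

$$Y_i=f(\vec X_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where $\vec X_i\in\mathbb R^k$ may depend on the past errors. The main example is the autoregression, in which $Y_i=X_i$ and $\vec X_i=(X_{i-1},\dots,X_{i-k})$. The target is $f_A=f\mathbf 1_A$ for a given Borel set $A$. Write $\|t\|_n^2=n^{-1}\sum_it^2(\vec X_i)$ and $\|t\|^2=\mathbb E\|t\|_n^2$.

Let $S_m$, $m\in\mathcal M$, be linear spaces of dimensions $D_m$, with weights $L_m\ge0$, and let $\Sigma=\sum_me^{-L_mD_m}$. For sub-Gaussian errors with parameter $s$, Baraud, Comte and Viennet [5, Th. 3.1] showed that least squares with a penalty of order $s^2D_m(1+L_m)/n$ satisfies

$$\mathbb E\big[\|f_A-\tilde f\|_n^2\mathbf 1_{\Omega_n}\big]\le C\inf_m\Big[\inf_{t\in S_m}\|f_A-t\|^2+\mathrm{pen}(m)\Big]+C'\frac{s^2\Sigma}n.\tag{1.2}$$

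Here $\Omega_n$ is the event that $\frac12\|t\|^2\le\|t\|_n^2\le\frac32\|t\|^2$ on all the spaces $S_m+S_{m'}$. The sub-Gaussian assumption is what allows rich collections. In autoregression, $\Omega_n$ is shown to be likely only for particular spaces of limited dimension and under fast mixing.

We construct an estimator that needs neither the sub-Gaussian assumption nor $\Omega_n$. For instance, if the errors are martingale differences with conditional variance at most $s^2$, it satisfies

$$\mathbb E\Big[\frac{s^2}n\sum_{i=1}^n\ln\Big(1+\frac{(f_A-\tilde f)^2(\vec X_i)}{s^2}\Big)\Big]\le C\inf_m\Big[\inf_{t\in S_m}\|f_A-t\|^2+qs^2\frac{D_m(1+L_m)}n\Big]+Cqs^2\frac{1+\ln(1+\Sigma)+R}n.$$

The numbers $q$ and $R$ do not depend on the models. When the design is independent of the errors, $q=1$ and $R=0$. For a first order autoregression with, say, Student or Gaussian errors and bounded $A$, one can take $q=2$ and $R=O(\sqrt{\ln n})$ for *every* measurable $f$. Lighter tails give stronger losses, up to the quadratic loss in the sub-Gaussian case.

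Let us compare this with earlier work. Under moment conditions, Baraud [3] and Baraud *et al.* [6] require more than two moments and restrict the number of models of each dimension. For independent data, robust procedures give exponential deviations under heavy tails. Those of Audibert and Catoni [2] and Lugosi and Mendelson [15] use moment comparison assumptions on the design. Mourtada *et al.* [16] avoid such assumptions, for the integrated loss and one linear model, with a bound of order $D\ln(n/D)/n$. The $\rho$-estimators of Baraud *et al.* [4] allow general collections, but they model the error density, and their bounds for general linear spaces also contain a logarithm. To our knowledge, our inequality is new even for a fixed design.

For dependent data, the self-normalized bound of Abbasi-Yadkori *et al.* [1] involves a regularized log-determinant, and Ziemann and Tu [20] assume hypercontractivity of the model. Ergodicity is avoided by Delattre and Gaïffas [12] for pointwise estimation, and by Sart [18] for transition densities, with a logarithmic loss. Recently, Chen *et al.* [10] showed that unregularized self-normalized sums can be of order $n$ in dimension two, and obtained nontrivial bounds when the design has bounded conditional densities.

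Our result is theoretical. The estimator is not least squares, we give no efficient algorithm for it, and the universal constant produced by the proof is very large.

Section 2 defines the estimator and Section 3 states the main results. Section 4 treats Besov bodies and Section 5 evaluates $q$ and $R$. The proofs occupy Sections 6 to 8.

## 2. The estimation procedure

Fix $s>0$ and a function $w(u)=\omega(u^2)$, where $\omega$ is concave on $\mathbb R_+$ and

$$\ln(1+y)\le\omega(y)\le y.$$

Then $w$ is continuous and nondecreasing in $|u|$, and

$$w(u+v)\le2w(u)+2w(v).\tag{2.1}$$

The loss is

$$\mathrm d_w^2(t,t')=\frac{s^2}n\sum_{i=1}^nw\Big(\frac{(t-t')(\vec X_i)}s\Big)\le\|t-t'\|_n^2.$$

The collection $\mathcal M$ is at most countable and $\Sigma<\infty$. Each $S_m$ is a $D_m$-dimensional space of measurable functions vanishing outside $A$. For real $a,r$, set

$$\varphi(a,r)=\ln\frac{1+ar+a^2e^{w(r)}}{1+2a^2}.$$

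Let $\tau(a)=a^2$ if $w$ is the square function, and $\tau(a)=\min(a^2,1)$ otherwise. Put $N(u)=\sum_i\tau(u(\vec X_i))$. The statistic

$$T_{m,m'}(t)=\sup_{u\in S_m+S_{m'}}\Big\{\sum_{i=1}^n\varphi\Big(u(\vec X_i),\frac{Y_i-t(\vec X_i)}{2s}\Big)-18N(u)\Big\}$$

measures how strongly the residuals of $t$ are correlated with $S_m+S_{m'}$. Given $\mathrm{pen}:\mathcal M\to\mathbb R_+$, define for $t\in S_m$

$$\mathrm{crit}(m,t)=\sup_{m'}\Big\{\frac{s^2}nT_{m,m'}(t)-\mathrm{pen}(m')\Big\}+\mathrm{pen}(m).$$

This is nonnegative, and it is finite because $\varphi(a,r)\le w(r)$. Let $t$ range over a countable dense subset of each $S_m$. We take a measurable pair $(\hat m,\tilde f)$ that minimizes the criterion up to $s^2/n$.

The function $\varphi$ is a variant of Catoni's influence function [8]. The pairwise form of the criterion follows Goldenshluger and Lepski [13] and Baraud *et al.* [4].

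## 3. Main theorem

Let $\mathcal F_i=\sigma(\vec X_1,\varepsilon_1,\dots,\vec X_{i-1},\varepsilon_{i-1},\vec X_i)$. The assumption on the errors is:

**(H$_w$)** For all $i$, $\ \mathbb E[\varepsilon_i\mid\mathcal F_i]=0$ and $\mathbb E[e^{w(\varepsilon_i/s)}\mid\mathcal F_i]\le2$.

The main examples are the following.

| $w(u)$ | conditional law of the errors |
|---|---|
| $\ln(1+u^2)$ | variance at most $s^2$ |
| $\frac p2\ln(1+2u^2/p)$ | bounded moment of order $p\ge2$ |
| $2(\sqrt{1+u^2}-1)$ | sub-exponential |
| $u^2$ | sub-Gaussian |

The errors of [5] belong to the last case, with $s$ equal to twice their parameter.

We call the design *exogenous* if (H$_w$) remains true after adding $\vec X_1,\dots,\vec X_n$ to each $\mathcal F_i$. For other designs we use the following condition, in which $\eta=e^{-16}$ and the $\xi_i$ are i.i.d. standard exponential variables independent of the data.

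**(H$_{q,R}$)** For each residue class $I$ of $\{1,\dots,n\}$ modulo $q$, put $\mathcal G_i=\sigma(\vec X_j,\varepsilon_j:\ j\in I,\ j<i)$. There exist

- a $\sigma$-finite measure $\nu$ on $A$;
- $\mathcal G_i\otimes\mathcal B(A)$-measurable functions $g_i\ge0$, $i\in I$, with $g_i\nu\le\mathbb P(\vec X_i\in\cdot\mid\mathcal G_i)$ almost surely;
- a finite set $\mathcal L$ of deterministic nonnegative $\nu$-integrable functions,

such that $G=\sum_{i\in I}\xi_ig_i$ satisfies

$$\ln|\mathcal L|+\mathbb E\min_{\ell\in\mathcal L}\int_A\big(|G-\ell|-\eta\ell\big)_+d\nu+\sum_{i\in I}\Big(\mathbb P(\vec X_i\in A)-\mathbb E\int_Ag_i\,d\nu\Big)\le R.\tag{3.1}$$

The last sum vanishes when the $g_i$ are the conditional densities. The condition then asks that their weighted sum be close, in relative terms, to one of a few fixed functions. It always holds with $R=n$, and Section 5 gives much smaller values.

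**Theorem 3.1.** *Assume (H$_w$). Assume also either (H$_{q,R}$), or that the design is exogenous, in which case put $q=1$ and $R=0$. Suppose that*

$$\mathrm{pen}(m)\ge qs^2\frac{D_m}n(3+L_m)\quad\text{for all }m\in\mathcal M.\tag{3.2}$$

*There are a universal constant $C$ and a random variable $W\ge0$, not depending on the collection, with $\mathbb EW\le28R$, such that for every $x>0$, with probability at least $1-e^{-x}$,*

$$\mathrm d_w^2(f_A,\tilde f)\le C\inf_m\big[\mathrm d_w^2(f_A,S_m)+\mathrm{pen}(m)\big]+C\frac{qs^2}n\big(1+\ln(1+\Sigma)+W+x\big).\tag{3.3}$$

*Moreover,*

$$\mathbb E\,\mathrm d_w^2(f_A,\tilde f)\le C\,\mathbb E\inf_m\big[\mathrm d_w^2(f_A,S_m)+\mathrm{pen}(m)\big]+C\frac{qs^2}n\big(1+\ln(1+\Sigma)+R\big).\tag{3.4}$$

**Comments**

- Neither $f$ nor the elements of the models have to be bounded or integrable. There is no condition on bases, Gram matrices or dimensions.
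- The procedure uses $w$, $s$ and $q$. It does not use $R$ or any of the objects in (3.1).
- For exogenous designs $W=0$, so the deviations in (3.3) are exponential even when the errors have only two moments.

For bounded functions, a finite variance is enough for the quadratic loss.

**Corollary 3.1.** *Suppose that the errors are conditionally centered with conditional variance at most $s^2$, and that $\|f_A\|_\infty\le s$. Take $w(u)=\ln(1+u^2)$ and let $\bar f$ be $\tilde f$ clipped to $[-s,s]$. Under the other assumptions of Theorem 3.1,*

$$\mathbb E\|f_A-\bar f\|_n^2\le C\inf_m\Big[\inf_{t\in S_m}\|f_A-t\|^2+\mathrm{pen}(m)\Big]+C\frac{qs^2}n\big(1+\ln(1+\Sigma)+R\big).$$

When nothing is known about the design, a bound on $\Omega_n$ remains available. Case (a) below recovers (1.2) for our estimator, and case (b) extends it to finite variance.

**Proposition 3.1.** *Assume (H$_w$), (3.2) with $q=1$, and that $\|\cdot\|$ is finite on the models. Suppose that either*

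*(a) $w(u)=u^2$; or*

*(b) $\|f_A\|_\infty\le s$, and $t,u$ are restricted to $\|t\|_\infty\le s$ and $\|u\|_\infty\le1$, both in Section 2 and below.*

*Then*

$$\mathbb E\big[\|f_A-\tilde f\|_n^2\mathbf 1_{\Omega_n}\big]\le C\inf_m\Big[\inf_{t\in S_m}\|f_A-t\|^2+\mathrm{pen}(m)\Big]+C\frac{s^2}n\big(1+\ln(1+\Sigma)\big).$$

Finally, no estimator can improve on the loss in Theorem 3.1, or do without a term depending on the design.

**Proposition 3.2.**

*(i) Let $\tilde w\ge0$ be even and nondecreasing on $\mathbb R_+$. Suppose that for every $n$, every fixed design and every collection with $\Sigma\le1$, some estimator satisfies*

$$\mathbb E\sum_i\tilde w\big((f-\hat f)(\vec X_i)\big)\le C_0D_m(1+L_m)$$

*for all $m$, all $f\in S_m$ and all i.i.d. errors satisfying (H$_w$) with $s=1$. Then $\tilde w\le CC_0w$, with $C$ universal.*

*(ii) Let $S$ be the space of linear forms on $A=\mathbb R^2$, and let $s=3$. There is a design, in which $\vec X_i$ is a known function of $Y_1,\dots,Y_{i-1}$, such that $\sup\mathbb E\,\mathrm d_w^2(f,\hat f)\ge c$ for every $n$ and every estimator. Here $c>0$ is universal, and the supremum is over $f\in S$ and i.i.d. Gaussian errors satisfying (H$_w$).*

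In particular, (1.2) cannot hold for unbounded $f$ under a variance assumption alone.

## 4. Adaptation in the minimax sense

Take $k=1$, $A=[0,1]$ and an orthonormal wavelet basis of $\mathbb L_2([0,1])$, with $2^{J_0}$ scaling functions and $2^j$ wavelets at each level $j\ge J_0$. Let $c_j(t)$ be the vector of coefficients of $t$ at level $j$. For $p\ge1$, consider the Besov body

$$\mathbb B=\big\{t:\ \|t\|_\infty\le s,\quad|c_j(t)|_{\ell_p}\le R_12^{-j(\alpha+1/2-1/p)}\ \text{ for all }j\ge J_0\big\}.$$

We use the collection of Birgé and Massart [7], as in [5], but with no maximal resolution. A model of order $J\ge J_0$ is spanned by the scaling functions, all the wavelets of levels $j<J$, and any $K_j=\lfloor2^J(1+j-J)^{-3}\rfloor$ wavelets at each level $j\ge J$.

**Proposition 4.1.** *In the setting of Corollary 3.1, suppose that the average law of the $\vec X_i$ has a Lebesgue density at most $h_1$ on $A$. Take equality in (3.2), with $L_m$ a large enough universal constant. If $\alpha>(1/p-1/2)_+$ and $f_A\in\mathbb B$, then*

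$$\mathbb E\|f_A-\bar f\|_n^2\le C_1\big(n^{-2\alpha/(2\alpha+1)}+R/n\big),$$

*where $C_1$ depends only on $\alpha,p,R_1,s,q,h_1,J_0$.*

This is the usual minimax rate as soon as $R=O(n^{1/(2\alpha+1)})$. For $p<2$, Proposition 4.1 of [5] requires sub-Gaussian errors and a stronger lower bound on $\alpha$, although its estimator does not use a bound on $\|f_A\|_\infty$.

## 5. Study of condition (H$_{q,R}$)

### 5.1. Case of mixing designs

Let $\mu_i$ be the law of $\vec X_i$, and set

$$\beta_j=\sup_i\mathbb E\sup_B\big|\mathbb P(\vec X_{i+j}\in B\mid\vec X_l,\varepsilon_l,\ l\le i)-\mu_{i+j}(B)\big|.$$

**Proposition 5.1.** *There is a universal $C$ such that:*

*(i) If the $\mu_i$ are equal, (H$_{q,R}$) holds for every $q$ with $R=C(1+n\beta_q/q)$.*

*(ii) Suppose that, for $i>q$, the law of $\vec X_i$ given $(\vec X_l,\varepsilon_l)_{l\le i-q}$ has on $A$ a Lebesgue density at most $h_1$, and that $\mu_i$ has on $A$ a density at least $h_0>0$. Then (H$_{q,R}$) holds with $R=C(h_1/h_0)(1+\sum_j\beta_j)$.*

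In an autoregression of order $k$ whose i.i.d. errors have a bounded density $h$, the upper bound in (ii) holds with $q=k+1$ and $h_1=\|h\|_\infty^k$. Summable mixing coefficients and the lower bound $h_0$ then give a remainder of order $1/n$, for every collection. Proposition 5.1 of [5] needs no conditional density, but it requires a decay $j^{-\theta}$ with $\theta>12$ and concerns two specific collections.

### 5.2. Case of autoregression without mixing

**Proposition 5.2.** *Consider an autoregression of order $k$ with i.i.d. errors independent of the initial values, and let $A$ be bounded. Suppose that the errors have a density $h=be^{-F^2}$, with $b>0$ and $F$ Lipschitz. Suppose also that, for some $L$ and $\gamma\in(0,1]$,*

$$|f(u,y)-f(u',y)|\le L|u-u'|^\gamma\qquad(u,u'\in\mathbb R^{k-1},\ |u-u'|\le1,\ y\in\mathbb R).\tag{5.1}$$

*Then, for $n\ge3$, (H$_{q,R}$) holds with $q=k+1$ and $R=C(A,h,k,L,\gamma)(\ln n)^{k/(2\gamma)}$.*

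**Comments**

- The condition on $h$ covers Gaussian densities. With $b=e\|h\|_\infty$, it also covers every density with a Lipschitz logarithm, such as the Student, Laplace and logistic densities.
- For $k=1$, (5.1) is empty and $R=C\sqrt{\ln n}$ uniformly in $f$. The chain may be null recurrent, transient or explosive. If $X_0$ has a bounded density, Proposition 4.1 therefore applies with no condition on $f$ outside $[0,1]$.

## 6. Proof of Theorem 3.1 and Corollary 3.1

Dividing the responses, the errors and $f$ by $s$, we assume $s=1$ here and in Section 7. For $a\in\mathbb C$ and $y\in\mathbb R$, put

$$\Lambda(a,y)=\frac{1+\mathrm{Re}(a)\,y/2+|a|^2e^{w(y)}}{1+2|a|^2}.$$

This is positive since $e^{w(y)}\ge1+y^2$. For a linear space $S$ of functions vanishing outside $A$, let

$$\Xi(S)=\sup_{u\in S}\Big\{\sum_i\ln\Lambda\big(u(\vec X_i),\varepsilon_i\big)-17N(u)\Big\}.$$

**Claim 1.** *For $t\in S_m$, $\ T_{m,m'}(t)\le\Xi(S_m+S_{m'})+\frac32n\,\mathrm d_w^2(f_A,t)$.*

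*Proof.* Let $a,y,b$ be real. Since $|y+b|/2\le\max(|y|,|b|)$, we have $e^{w((y+b)/2)}\le e^{w(y)}+e^{w(b)}-1$. The numerator of $\Lambda(a,y)$ is at least $\frac12+a^2$. Hence

$$\frac{e^{\varphi(a,(y+b)/2)}}{\Lambda(a,y)}\le1+\frac{|ab|/2+a^2(e^{w(b)}-1)}{1/2+a^2}\le e^{w(b)}\Big(1+\frac{|a|}{1+2a^2}\,\frac{|b|}{1+b^2}\Big).$$

The last two fractions are at most $\sqrt{\tau(a)}$ and $\sqrt{w(b)}$ respectively. Therefore

$$\varphi\big(a,(y+b)/2\big)\le\ln\Lambda(a,y)+\tfrac32w(b)+\tfrac12\tau(a).$$

Apply this with $a=u(\vec X_i)$, $y=\varepsilon_i$ and $b=(f-t)(\vec X_i)$, and sum over the $i$ such that $\vec X_i\in A$. The other indices contribute nothing. □

**Claim 2.** *Let $\lambda=e^{-22}$. For $t\in S_m$ and $t'\in S_{m'}$,*

$$T_{m,m'}(t)+T_{m',m}(t')\ge\frac{\lambda^2}4\,n\,\mathrm d_w^2(t,t').$$

*Proof.* For real $r,r'$, put $v=r-r'$ and $a=\lambda v$. We show that

$$\varphi(a,r)+\varphi(-a,r')-36\tau(a)\ge\lambda^2w(v).\tag{6.1}$$

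Suppose first that $|a|\le1$. Put $z=ar$, $z'=ar'$ and $d=z-z'=a^2/\lambda$. The product of the two numerators is at least

$$(1+z+z^2)(1-z'+z'^2)=\Big(1+\frac d2\Big)^2+\frac{z^2+z'^2}2+\Big(zz'-\frac d2\Big)^2.$$

By concavity, $2\ln(1+d/2)\ge2a^2\ln(1+1/(2\lambda))\ge42a^2$. The logarithms of the denominators add up to at most $4a^2$. So the left side of (6.1) is at least $2a^2\ge\lambda^2w(v)$.

Suppose now that $|a|>1$. Then $1\pm ar+a^2e^{w(r)}\ge a^2e^{w(r)}/2$, so $\varphi(\pm a,r)\ge w(r)-\ln6$. The left side of (6.1) is thus at least $w(v/2)-40\tau(a)$. If $w$ is the square function, this equals $(1/4-40\lambda^2)v^2\ge\lambda^2v^2$. Otherwise $\tau(a)=1$ and $w(v/2)\ge\ln(1+1/(4\lambda^2))\ge42$, so it is at least $w(v/2)/21\ge w(v)/84$. This proves (6.1).

Now use the test function $u=\lambda(t'-t)/2$ in $T_{m,m'}(t)$ and $-u$ in $T_{m',m}(t')$. Sum (6.1) over $i$ and use $w(y/2)\ge w(y)/4$. □

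The probabilistic part of the argument is the next result, proved in Section 7.

**Proposition 6.1.** *Under the assumptions of Theorem 3.1, there is $W\ge0$ with $\mathbb EW\le28R$ such that, for every finite dimensional $S$,*

$$\mathbb E\exp\big(\Xi(S)/q-W\big)\le e^{3\dim S}.$$

*End of the proof of Theorem 3.1.* Let

$$Z=\sup_{m,m'}\big[\Xi(S_m+S_{m'})-n\,\mathrm{pen}(m)-n\,\mathrm{pen}(m')\big]_+.$$

Proposition 6.1 and (3.2), summed over the pairs $(m,m')$, give

$$\mathbb Ee^{Z/q-W}\le1+\Sigma^2.\tag{6.2}$$

Let $t$ belong to the dense subset of $S_m$. By Claim 1,

$$\mathrm{crit}(m,t)\le\tfrac32\mathrm d_w^2(f_A,t)+2\,\mathrm{pen}(m)+Z/n.$$

By Claim 2 and the definition of the estimator,

$$\frac{\lambda^2}4\mathrm d_w^2(t,\tilde f)\le\frac{T_{m,\hat m}(t)+T_{\hat m,m}(\tilde f)}n\le\mathrm{crit}(m,t)+\mathrm{crit}(\hat m,\tilde f)\le2\,\mathrm{crit}(m,t)+\frac1n.$$

With (2.1) and the continuity of $w$, we obtain for every outcome

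$$\mathrm d_w^2(f_A,\tilde f)\le C\inf_m\big[\mathrm d_w^2(f_A,S_m)+\mathrm{pen}(m)\big]+C\,\frac{1+Z}n.\tag{6.3}$$

Markov's inequality applied to (6.2) gives (3.3), and Jensen's inequality gives (3.4). □

*Proof of Corollary 3.1.* We have $|f_A-\bar f|\le\min(|f_A-\tilde f|,2)$, and $y\le3\ln(1+y)$ on $[0,4]$. Thus $\|f_A-\bar f\|_n^2\le3\,\mathrm d_w^2(f_A,\tilde f)$. Apply (3.4) and $\mathbb E\,\mathrm d_w^2(f_A,t)\le\|f_A-t\|^2$. □

## 7. Proof of Proposition 6.1

In Sections 7.1 and 7.2, $(\mathcal A_j)$ is a filtration, and $\varepsilon_j$ is $\mathcal A_{j+1}$-measurable and satisfies (H$_w$) given $\mathcal A_j$. The index $j$ runs over a finite set. A quantity indexed by $j$ is called *predictable* if it is $\mathcal A_j$-measurable.

### 7.1. Two key lemmas

The first lemma uses the method of mixtures (see [1]) and Gaussian perturbations as in [2, 9]. We take the perturbations complex, so that subharmonicity controls the effect of smoothing.

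**Lemma 7.1.** *Let $v_j\in\mathbb R^d$ and $\mathbf 1_{j\in J}$ be predictable. There is $Q>0$ with $\mathbb E[Q\mid\mathcal A_1]\le1$ such that, for all $\theta_0\in\mathbb R^d$ and all real $a_j$ with $a_j=\theta_0\cdot v_j$ for $j\notin J$,*

$$\sum_j\ln\Lambda(a_j,\varepsilon_j)\le\ln Q+|\theta_0|^2+2\sum_{j\notin J}|v_j|^2+|J|.$$

*Proof.* Let $\theta$ have density $\pi^{-d}e^{-|\theta|^2}$ on $\mathbb C^d$, and set

$$Q=\prod_{j\in J}\frac{e^{w(\varepsilon_j)}}2\ \cdot\ \mathbb E_\theta\prod_{j\notin J}\Lambda(\theta\cdot v_j,\varepsilon_j).$$

For fixed $\theta$, the $j$-th factor has conditional mean at most one given $\mathcal A_j$. Hence $\mathbb E[Q\mid\mathcal A_1]\le1$.

The numerator of $\Lambda(a,y)$ equals $|\alpha a+\beta|^2+1-\beta^2$, where $\alpha=e^{w(y)/2}$ and $\beta=y/(4\alpha)\in(-1,1)$. Its logarithm is subharmonic in $a\in\mathbb C$. Let $\zeta$ be a rotation invariant complex Gaussian variable. The sub-mean property for the numerator and Jensen's inequality for the denominator give

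$$\mathbb E\ln\Lambda(a+\zeta,y)\ge\ln\Lambda(a,y)-2\,\mathbb E|\zeta|^2.$$

Shifting $\theta$ by $\theta_0$ introduces the factor $\exp(-|\theta_0|^2-2\,\mathrm{Re}\,\theta_0\cdot\theta)$. Since $\mathbb E_\theta|\theta\cdot v_j|^2=|v_j|^2$, Jensen's inequality yields

$$\ln\mathbb E_\theta\prod_{j\notin J}\Lambda(\theta\cdot v_j,\varepsilon_j)\ge-|\theta_0|^2+\sum_{j\notin J}\big[\ln\Lambda(a_j,\varepsilon_j)-2|v_j|^2\big].$$

For $j\in J$, use $\Lambda(a,y)\le e^{w(y)}$, which follows from $ay/2\le a^2+y^2$. □

Fix $S$ of dimension $D$. Families of points are labelled, so repetitions are allowed. For a finite family $B$ of points of $A$, define the leverage

$$\psi_B(x)=\sup_{t\in S}\frac{t^2(x)}{t^2(x)+\sum_{z\in B}t^2(z)}\in[0,1]\qquad(0/0=0).$$

It is nonincreasing in $B$. Moreover

$$\sum_{x\in B}\psi_{B\setminus x}(x)\le D,\tag{7.1}$$

because the left side is the trace of the orthogonal projector onto $\{(t(z))_{z\in B}:t\in S\}$. The next lemma is an exponential counterpart of an expectation bound of Cohen *et al.* [11].

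**Lemma 7.2.** *Obtain $B$ from a finite family $P$ by deleting each element independently with probability $\delta\in(0,3\eta]$. Then $V=\sum_{x\in P\setminus B}\psi_B(x)$ satisfies $\mathbb Ee^{4V}\le e^D$.*

*Proof.* Give the elements of $P$ independent uniform arrival times in $[0,1]$. Let $B_t$ consist of those arrived by time $t$, and take $B=B_{1-\delta}$. Let $U$ be the sum of $\psi_{B_{t-}}(x)$ over the arrivals $(x,t)$ with $1/2<t\le1-\delta$.

The process $(B_t)$ is a finite Markov jump process in which each absent element enters at rate $1/(1-t)$. Its exponential martingale gives

$$\mathbb E\exp\Big(-U+\int_{1/2}^{1-\delta}\sum_{x\notin B_t}\big(1-e^{-\psi_{B_t}(x)}\big)\frac{dt}{1-t}\Big)=1.$$

We have $1-e^{-y}\ge0.6y$ on $[0,1]$, and $B_t\subset B$. So the integral is at least $0.6\ln(1/(2\delta))V\ge8V$, and $\mathbb Ee^{8V-U}\le1$.

In reversed time, each element present leaves at rate $1/t$, and the departure of $x$ contributes $\psi_{B_t\setminus x}(x)$ to $U$. Hence

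$$\mathbb E\exp\Big(U-\int_{1/2}^{1-\delta}\sum_{x\in B_t}\big(e^{\psi_{B_t\setminus x}(x)}-1\big)\frac{dt}t\Big)=1.$$

By (7.1), this integral is at most $(e-1)D\ln2\le2D$. Thus $\mathbb Ee^U\le e^{2D}$, and the Cauchy–Schwarz inequality concludes. □

### 7.2. Designs drawn from a pool

Let the design points $x_j$ be predictable. Let $P^-\subset P^+$ be $\mathcal A_1$-measurable finite families of points of $A$. Assume that, given $P^+$, the family $P^-$ results from independent deletions with a common probability at most $2\eta$.

Suppose that some steps $j$ are *matched*, predictably and injectively, to an element of $P^+$ located at $x_j$. Let $M'$ count the unmatched steps with $x_j\in A$, and let $M''$ count the unmatched elements of $P^-$.

**Lemma 7.3.** *With $\Xi$ computed from the pairs $(x_j,\varepsilon_j)$,*

$$\mathbb E\exp\big(\Xi(S)-16(M'+M'')\big)\le e^{3D}.$$

*Proof.* Delete each element of $P^-$ with probability $\eta$, independently of everything else, and call the result $B$. Lemma 7.2, applied given $P^+$, shows that $V=\sum_{x\in P^+\setminus B}\psi_B(x)$ satisfies $\mathbb Ee^{4V}\le e^D$. We add the deletions to $\mathcal A_1$, which preserves (H$_w$).

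Let $S_0\subset S$ be the subspace of functions vanishing on $B$. Choose a basis $t_1,\dots,t_d$ of a complement of $S_0$, orthonormal for $\sum_{z\in B}t(z)t'(z)$, and put $v=(t_1,\dots,t_d)$. Then $\sum_{z\in B}|v(z)|^2=d\le D$. If $\psi_B(x)\le1/2$, every element of $S_0$ vanishes at $x$, and taking $t=v(x)\cdot v$ in the definition of $\psi_B(x)$ gives $|v(x)|^2\le2\psi_B(x)$.

Let $J$ consist of the unmatched steps with $x_j\in A$, together with the steps matched to some $x\in P^+\setminus B$ with $\psi_B(x)>1/2$. This set is predictable. With $v_j=v(x_j)$,

$$2\sum_{j\notin J}|v_j|^2+|J|\le2D+4V+M'.$$

Every $u\in S$ satisfies $u(x_j)=\theta_0\cdot v_j$ for all $j\notin J$, for some $\theta_0$ with $|\theta_0|^2=\sum_{z\in B}u^2(z)$. Lemma 7.1 therefore gives $\mathbb E[Qe^{4V}]\le e^D$ and, for all $u\in S$,

$$Qe^{4V}\ge\exp\Big(\sum_j\ln\Lambda(u(x_j),\varepsilon_j)-\sum_{z\in B}u^2(z)-2D-M'\Big).$$

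Now fix $u$ and all the randomness except the last deletions, and write $\mathbb E_B$ for the average over these. Consider the event that they remove every element of $P^-$ that is unmatched or at which $|u|>1$. It has probability at least $\eta^{M''+N(u)}$, and on it $\sum_{z\in B}u^2(z)\le N(u)$. Thus

$$\mathbb E_B[Qe^{4V}]\ge\exp\Big(\sum_j\ln\Lambda(u(x_j),\varepsilon_j)-17N(u)-2D-M'-16M''\Big).$$

The left side does not depend on $u$. Take the supremum over $u$, then the expectation. □

### 7.3. Proof of Proposition 6.1

For an exogenous design, take for $P^-=P^+$ the design points lying in $A$. Then $M'=M''=0$, and Lemma 7.3 gives the result with $W=0$.

Under (H$_{q,R}$) we build the pool by the soft local time method of Popov and Teixeira [17]. Coupling an adaptive sequence with an independent pool is also a tool of smoothed online learning [14].

**Step 1: the coupling.** Fix a class $I$ and renumber it $1,\dots,|I|$. Add to $A$ a point $\partial$ with $\nu(\{\partial\})=1$, and set $g_j(\partial)=1-\int_Ag_j\,d\nu$. Let $\Pi$ be a Poisson process on $(A\cup\{\partial\})\times\mathbb R_+$ with intensity $\nu\otimes dy$.

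We use the following fact [17, Sect. 4]. For a probability density $g$, let $\xi$ be the least $t$ such that the graph of $tg$ meets $\Pi$, and let $z$ be the first coordinate of the point met. Remove this point and lower the others by $\xi g$, obtaining $\Pi'$. Then $z,\xi,\Pi'$ are independent, $z$ has density $g$, $\xi$ is standard exponential, and $\Pi'$ has the law of $\Pi$. Indeed, Mecke's formula and the substitution $y=tg(z)$ give, for $\Phi\ge0$,

$$\mathbb E\,\Phi(z,\xi,\Pi')=\int\!\!\int_0^\infty g(z)e^{-t}\,\mathbb E\,\Phi(z,t,\Pi)\,dt\,d\nu(z).$$

At step $j$, compute $g_j$ from the pairs already built and apply this operation to the current process, obtaining $(z_j,\xi_j)$. If $z_j\in A$, put $x_j=z_j$. Otherwise draw $x_j$ from the normalized difference between its prescribed conditional law and $g_j\nu|_A$. Then draw $\varepsilon_j$ from its prescribed law given $x_1,\varepsilon_1,\dots,x_j$. Both draws use fresh randomness.

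By induction, the pairs have the law of $(\vec X_i,\varepsilon_i)_{i\in I}$, and the $\xi_j$ are i.i.d. exponential and independent of them. The final residual process is Poisson and independent of all these variables. Furthermore, (H$_w$) holds given $\mathcal A_j=\sigma(\Pi,x_1,\varepsilon_1,\dots,x_j)$. The point of $\Pi$ used at step $j$ is $(z_j,G_j(z_j))$, where $G_j=\sum_{l\le j}\xi_lg_l$.

For $\ell\in\mathcal L$, let $P^\pm$ be the first coordinates of the points of $\Pi$ over $A$ lying below $(1\pm\eta)\ell$. Given $P^+$, the heights are independent and uniform, so $P^-$ results from deletions with probability $2\eta/(1+\eta)$. Match a step to the point it uses whenever that point belongs to $P^+$. Then $M'+M''=M^0+M_\ell^++M_\ell^-$, where

- $M^0$ counts the steps with $z_j=\partial$ and $x_j\in A$;
- $M_\ell^+$ counts the steps with $z_j\in A$ and $G_j(z_j)>(1+\eta)\ell(z_j)$;
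- $M_\ell^-$ counts the unused elements of $P^-$.

Set

$$W_I=\ln|\mathcal L|+16\min_{\ell\in\mathcal L}(M^0+M_\ell^++M_\ell^-).$$

This variable does not depend on $S$. Let $\Xi_I$ be $\Xi$ computed on the class $I$. Averaging Lemma 7.3 over $\ell$ gives

$$\mathbb E\exp\big(\Xi_I(S)-W_I\big)\le e^{3D}.\tag{7.2}$$

**Step 2: the mean of $W_I$.** Put

$$d_\ell^+=\int_A\big(G-(1+\eta)\ell\big)_+d\nu,\qquad d_\ell^-=\int_A\big((1-\eta)\ell-G\big)_+d\nu.$$

Their sum is the first integral in (3.1). Let $\hat\ell$ minimize it. The last sum in (3.1) equals $\mathbb EM^0$. Since the residual process is independent of $G$, we have $\mathbb EM_{\hat\ell}^-=\mathbb Ed_{\hat\ell}^-$.

Fix $\ell$ and condition on the variables $(z_l,\xi_l,x_l,\varepsilon_l)_{l<j}$. Given $\xi_j=t$, step $j$ contributes to $M_\ell^+$ with probability

$$p(t)=\int_Ag_j\mathbf 1\{G_{j-1}+tg_j>(1+\eta)\ell\}\,d\nu,$$

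and it contributes $\int_0^tp$ to $d_\ell^+$. Since

$$\int_0^\infty\big(1+(e-1)p(t)\big)\exp\Big(-t-(e-1)\int_0^tp\Big)dt=1,$$

we get $\mathbb E\exp(M_\ell^+-(e-1)d_\ell^+)=1$. Summing over $\ell$ and using Jensen's inequality,

$$\mathbb EM_{\hat\ell}^+\le(e-1)\,\mathbb Ed_{\hat\ell}^++\ln|\mathcal L|.$$

As $16(e-1)<28$, it follows that $\mathbb EW_I\le28R$.

**Step 3: conclusion.** By Jensen's inequality, (7.2) remains true when $W_I$ is replaced by its conditional expectation given the pairs $(x_j,\varepsilon_j)$. This is a function of the pairs, so it is defined on the original probability space. Let $W$ be the average of these variables over the $q$ classes. Since $\Xi\le\sum_I\Xi_I$, Hölder's inequality completes the proof. □

## 8. Proof of the remaining propositions

### 8.1. Proof of Proposition 3.1

Take $s=1$ and $S=S_m+S_{m'}$. Elements of $S$ with $\|t\|=0$ vanish almost surely at the design points. Modulo these, choose a basis $v=(t_1,\dots,t_d)$ of $S$ that is orthonormal for $n\|\cdot\|^2$. Apply Lemma 7.1 with $v_i=v(\vec X_i)$ and $J=\emptyset$.

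In both cases, the admissible test functions satisfy $N(u)=n\|u\|_n^2$. On $\Omega_n$ we thus have $|\theta_0|^2=n\|u\|^2\le2N(u)$ and $2\sum_i|v_i|^2\le3\dim S$. Hence $\mathbb E[e^{\Xi(S)}\mathbf 1_{\Omega_n}]\le e^{3\dim S}$, with $\Xi$ restricted to the admissible $u$. It follows that $\mathbb E[Z\mathbf 1_{\Omega_n}]\le\ln(1+\Sigma^2)$.

The test functions used in Claim 2 are admissible, so (6.3) still holds. Finally, $\|f_A-\tilde f\|_n^2\le3\,\mathrm d_w^2(f_A,\tilde f)$ in both cases. □

### 8.2. Proof of Proposition 3.2

(i) Let $u\ge1$ and $n=\lceil e^{w(2u)}\rceil$. Take distinct design points $x_j$ and the models $\mathbb R\mathbf 1_{\{x_j\}}$, with $L_j=\ln n$. Let the errors equal $\pm2u$ with probability $1/(2n)$ each, and $0$ otherwise. They satisfy (H$_w$).

Let $y^{(j)}$ be the vector with entry $2u$ at $j$ and zeros elsewhere. It is observed with probability at least $1/(2en)$ under $f=0$, and at least $1/4$ under $f=2u\mathbf 1_{\{x_j\}}$. If the estimate computed from some $y^{(j)}$ has $|\hat f(x_j)|<u$, the risk at the latter function is at least $\tilde w(u)/4$. Otherwise the risk at $0$ is at least $\tilde w(u)/(2e)$. Hence

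$$\tilde w(u)\le2eC_0(1+\ln n)\le14eC_0w(u).$$

For $0<u<1$, take $n=\lceil u^{-2}\rceil$, the single model of constants with weight $0$, and $\mathcal N(0,1/4)$ errors. Any test between $f=0$ and $f=2u$ errs, under one of the two, with probability at least $c=\mathbb P(\mathcal N(0,1)>2\sqrt2)$. Thus $cn\tilde w(u)\le C_0$, and we conclude with $u^2\le w(u)/\ln2$. The case $u=0$ follows by monotonicity.

(ii) We use the feedback scheme of Schalkwijk and Kailath [19]; compare the lower bound of [10] for self-normalized sums. Put

$$m_0=0,\qquad m_i=m_{i-1}+2^{-(i+1)/2}Y_i,\qquad\vec X_i=2^{(i-1)/2}(1,-m_{i-1}).$$

Let $f_\theta(x)=\theta x_1+x_2$ with $\theta\sim\mathcal N(0,1)$, and let the errors be $\mathcal N(0,1)$. By induction, the law of $\theta$ given $Y_1,\dots,Y_i$ is $\mathcal N(m_i,2^{-i})$. Hence $f_\theta(\vec X_i)$ is standard normal given $Y_1,\dots,Y_{i-1}$, and the $Y_i$ are i.i.d. $\mathcal N(0,2)$.

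The data therefore have the same law as under $f=0$ with $\mathcal N(0,2)$ errors. Both error laws satisfy (H$_w$) with $s=3$. By (2.1), the risk at $0$ and the average risk at $f_\theta$ add up to at least

$$\tfrac12\,\mathbb E\,\mathrm d_w^2(f_\theta,0)\ge\tfrac92\,\mathbb E\ln(1+\theta^2/9)>0.\qquad\square$$

### 8.3. Proof of Proposition 4.1

The computation follows [7]. From $\ln\binom MK\le K\ln(eM/K)$, the logarithm of the number of models of order $J$ is at most

$$2^J\sum_{l\ge0}\frac{1+l\ln2+3\ln(1+l)}{(1+l)^3}=c\,2^J.$$

Their dimensions lie between $2^J$ and $3\cdot2^J$. So $L_m=c+1$ gives $\Sigma\le1$.

By Hölder's inequality we may assume $p\le2$. After removing the $K$ largest entries of a vector $y$, the squared Euclidean norm of the rest is at most $|y|_{\ell_p}^2(K+1)^{1-2/p}$. Some model of order $J$ therefore contains a function $t$ with

$$\|f_A-t\|^2\le h_1R_1^2\,2^{-2J\alpha}\sum_{l\ge0}2^{-2l(\alpha+1/2-1/p)}(1+l)^{3(2/p-1)}.$$

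The series converges. Apply Corollary 3.1 with $2^J$ of order $n^{1/(2\alpha+1)}$. □

### 8.4. Proof of Proposition 5.1

We use the inequality $(|y|-c)_+\le y^2/(4c)$.

(i) Let $\nu$ be the restriction to $A$ of the common law. Let $g_i$ be the minimum of $1$ and the density of the absolutely continuous part of the conditional law. Then $\mathbb E\int_A(1-g_i)\,d\nu\le\beta_q$, and this quantity is zero for the first index of $I$. Take for $\mathcal L$ the single constant $|I|$. We have

$$\big|G-|I|\big|\le\Big|\sum_{i\in I}\xi_i-|I|\Big|+\sum_{i\in I}\xi_i(1-g_i).$$

So the left side of (3.1) is at most $1/(4\eta)+2n\beta_q/q$.

(ii) Put $g_i=0$ for the first index of $I$, which costs at most $1$ in (3.1). For the $n'$ other indices, let $g_i\le h_1$ be the conditional density. Take $\mathcal L=\{\ell\}$ with $\ell=\mathbb EG\ge n'h_0$. We have $\int_A\mathbb Eg_i^2\le h_1$ and, for $i<j$ in $I$,

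$$\int_A\mathrm{Cov}(g_i,g_j)=\mathbb E\int_Ag_i\,d\big[\mathbb P(\vec X_j\in\cdot\mid\mathcal G_i)-\mu_j\big]\le h_1\beta_{j-i+q}.$$

Since $\mathrm{Var}\,G=\sum_i\mathbb Eg_i^2+\mathrm{Var}\sum_ig_i$, it follows that $\int_A\mathrm{Var}\,G\le2n'h_1(1+\sum_j\beta_j)$. The left side of (3.1) is then at most $1+h_1(1+\sum_j\beta_j)/(2\eta h_0)$. □

### 8.5. Proof of Proposition 5.2

Let $\nu$ be the Lebesgue measure, and put $g_i=0$ for the first index of $I$. For the other indices, $z=\vec X_{i-k}$ is $\mathcal G_i$-measurable, and the conditional density of $\vec X_i$ is

$$g_i(x)=\prod_{j=1}^kh\big(x_j-f(x_{j+1},\dots,x_k,z_1,\dots,z_j)\big)=b^ke^{-\rho_i(x)^2}.$$

Here $\rho_i(x)$ is the Euclidean norm of the vector of the corresponding values of $F$. The variable $x$ enters only the first $k-1$ arguments of $f$. By (5.1), $|\rho_i(x)-\rho_i(x')|\le C|x-x'|^\gamma$ for $|x-x'|\le1$, uniformly in $z$.

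Split a cube containing $A$ into $K\le C(\ln n)^{k/(2\gamma)}$ equal cubes, ordered so that consecutive ones share a face. We choose them so small that each $\rho_i$ oscillates by at most $\eta/(30\sqrt{\ln n})$ on the union of two consecutive cubes. For $x,x'$ in such a union, either $g_i(x)$ and $g_i(x')$ are both at most $b^k/n$, or $|\rho_i(x)^2-\rho_i(x')^2|\le\eta/10$. In both cases,

$$|g_i(x)-g_i(x')|\le\frac\eta3g_i(x')+\frac{b^k}n.$$

Let $\Gamma=\sum_{i\in I}\xi_i$. On $\{\Gamma\le2n\}$ we deduce

$$|G(x)-G(x')|\le\frac\eta3G(x')+2b^k,\qquad G\le2nb^k.\tag{8.1}$$

On this event, define $\ell$ on the cube with center $c$ as the largest number $b^k(1+\eta/3)^j$, $j\ge0$ an integer, that does not exceed $G(c)+b^k$. Then $G(c)\le(1+\eta/3)\ell$ and $|G(c)-\ell|\le\eta\ell/3+b^k$. With (8.1), this gives $|G-\ell|\le\eta\ell+3b^k$ on the whole cube.

The exponent $j$ takes at most $C\ln n$ values on the first cube. By (8.1), $G(c)+b^k$ changes by a factor at most $3$ between consecutive cubes, so each later exponent has a bounded number of possible values given the previous one. Let $\mathcal L$ consist of all the functions so described, together with $0$. Then $\ln|\mathcal L|\le C(K+\ln\ln n)$.

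On $\{\Gamma>2n\}$ we use $\ell=0$, at an expected cost of at most

$$\mathbb E[\Gamma\mathbf 1_{\Gamma>2n}]\le2\,\mathrm{Var}(\Gamma)/n\le2.$$

The left side of (3.1) is therefore at most $C(K+\ln\ln n)+3b^k\nu(A)+3$, which proves the result. □
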